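# On the growth of the augmented Lagrangian penalty parameter under a unique quasinormal multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Schuverdt and Secchin asked whether the safeguarded augmented Lagrangian method ALGENCAN produces quasinormal multipliers when its penalty parameter diverges. If it did, a unique quasinormal multiplier satisfying the second-order sufficient condition (SOSC) would keep the parameter bounded. We show that both statements fail and we determine the worst case. We consider $C^2$ data and runs that converge to a feasible point, have subproblem residuals of the order of the infeasibility, and eventually do not use the safeguards. If some multiplier satisfies SOSC, the dual sequence converges and the penalty needed to reach infeasibility $s$ is an integrable function of $s$. Boundedness under a unique quasinormal multiplier with SOSC holds for all objectives if, and only if, the constraints satisfy an explicit curvature condition. When this condition fails, every nonincreasing integrable growth rate is reached for a suitable objective and initial multiplier, with globally solved subproblems. For each $\beta<1$, growth of order at least $s^{-\beta}$ already occurs with quadratic data in three variables, and with quartic data when the initial multiplier is zero.

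**Key words** Quasinormal multipliers, quasi-normality, augmented Lagrangian method, penalty parameter, lower bounds.

## 1 Introduction

We study the nonlinear program

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{P}$$

with twice continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$.

The method ALGENCAN [2] increases its penalty parameter $\rho_k$ whenever a measure of infeasibility and noncomplementarity fails to decrease enough. Large parameters make the subproblems ill conditioned, so it matters whether $\{\rho_k\}$ is bounded. Boundedness was proved in [2] under linear independence of the active gradients, strict complementarity and the second-order sufficient condition (SOSC). For a slightly modified method, Birgin, Fernández and Martínez [8] needed only a unique multiplier satisfying SOSC.

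Without uniqueness, the closest results are local in the multiplier. Fernández and Solodov [9] obtain linear convergence when the method starts near a multiplier satisfying SOSC, and for equality constraints a noncritical multiplier is enough [12]. It is also known that critical multipliers can attract the iterates and slow them down [13, 14]. Another line of work bounds the dual sequence under quasi-normality (QN) [3], its relaxed version [5], or error bound conditions [4, 15]. A bounded dual sequence, however, does not imply a bounded $\{\rho_k\}$.

Andreani, Schuverdt and Secchin [7, Section 5] proposed to connect these two lines through *quasinormal* multipliers, which are unique more often than ordinary ones. They left open whether ALGENCAN generates only quasinormal multipliers when $\rho_k\to\infty$. They also observed that a positive answer would allow uniqueness of the multiplier to be replaced by uniqueness of the quasinormal multiplier. Their experiment, in which $\rho_k$ was increased artificially, suggested a negative answer.

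We determine how far this replacement can go. Our results concern *admissible* runs (Section 2): the iterates converge to a feasible point, the subproblem residuals are of the order of the infeasibility measure, and the safeguards are eventually inactive. Let $R(s)$ be the penalty parameter in use when the infeasibility measure first falls to $s$ or below.

- If some multiplier satisfies SOSC, the dual sequence has finite length and $\int_0^1R(s)\,ds<\infty$ (Theorem 1). We need no constraint qualification and no proximity to that multiplier.
- A unique quasinormal multiplier with SOSC bounds $\{\rho_k\}$ for all objectives exactly when the abnormal multipliers have nonnegative curvature on the linearized cone (Corollary 2). This covers convex constraints and quasi-normal equality constraints.
- For *every* other constraint system, integrability is the exact worst case over $C^2$ objectives and initial multipliers (Theorem 3). For instance, $R(s)\ge 1/(s\ln^2 s)$ can hold for all small $s$, while $R(s)\ge 1/(s|\ln s|)$ cannot.
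- For each $\beta<1$, there is a quadratic problem satisfying QN, with a unique quasinormal multiplier and SOSC, for which $R(s)\ge Cs^{-\beta}$ from an open set of initial multipliers (Theorem 4). A quartic variant does the same from the null multiplier (Theorem 5).

For comparison, the pure quadratic penalty method needs $R(s)\ge C/s$ when $\nabla f$ does not vanish at the solution. In the worst case the multiplier update therefore gains almost nothing.

Section 2 fixes the definitions. Section 3 proves the upper bound, and Section 4 gives the characterization and the matching lower bound. Section 5 treats polynomial problems, and Section 6 concludes.

**Notation** We write $c=(h,g)$, $\eta=(\lambda,\mu)$, $K=\mathbb R^m\times\mathbb R^p_+$ and $L(x,\eta)=f(x)+\eta^tc(x)$. The columns of $\nabla c$ are the gradients of the constraints. The norm $\|\cdot\|$ is Euclidean, and $\Pi_Q$ is the projection onto a closed convex set $Q$. The letter $C$ denotes positive constants independent of $k$ and $s$.

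## 2 Quasinormal multipliers and the ALGENCAN method

Let $x^*$ be feasible. The set $M(x^*)$ of Lagrange multipliers consists of those $\eta\in K$ with $\nabla_xL(x^*,\eta)=0$ and $\eta^tc(x^*)=0$. The cone of *abnormal* multipliers is

$$M_0(x^*)=\{\eta\in K\mid \nabla c(x^*)\eta=0,\ \eta^tc(x^*)=0\}.$$

The linearized and critical cones are

$$\mathcal L=\{d\mid \nabla h(x^*)^td=0,\ \nabla g_j(x^*)^td\le0\text{ if }g_j(x^*)=0\},\qquad \mathcal C=\{d\in\mathcal L\mid\nabla f(x^*)^td=0\}.$$

Put $H(\eta)=\nabla^2_{xx}L(x^*,\eta)$. A multiplier $\eta\in M(x^*)$ *satisfies SOSC* if $d^tH(\eta)d>0$ for all nonzero $d\in\mathcal C$.

**Definition 1** ([7]). *A multiplier $\eta\in M(x^*)$ is* quasinormal *if $\eta=0$ or there is a sequence $z^k\to x^*$ such that*

*(a) $\eta_ic_i(z^k)>0$ whenever $\eta_i\ne0$;*

*(b) $f(z^k)<f(x^*)$;*

*(c) the violations of the constraints with $\eta_i=0$ are $O(\min_{\eta_j\neq0}|c_j(z^k)|)$.*

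*The point $x^*$ satisfies* QN *if no nonzero $\eta\in M_0(x^*)$ admits a sequence $z^k\to x^*$ with property (a).*

A multiplier is quasinormal whenever the gradients indexed by its support are linearly independent [7, Corollary 1]. The hypothesis under examination is the following.

**(Q)** There is exactly one quasinormal multiplier at $x^*$, and it satisfies SOSC.

The augmented Lagrangian is $L_\rho(x,\bar\eta)=f(x)+\frac1{2\rho}\|\Pi_K(\bar\eta+\rho c(x))\|^2$.

**Algorithm 1** (ALGENCAN). Fix $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, tolerances $\varepsilon_k\to0$ and a box $\mathcal B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, where $\lambda_{\min}<0<\lambda_{\max}$ and $\mu_{\max}>0$. Take $\bar\eta^1\in\mathcal B$. For $k=1,2,\dots$:

*Step 1.* Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\bar\eta^k)\|\le\varepsilon_k$. Set

$$\eta^k=\Pi_K(\bar\eta^k+\rho_kc(x^k)),\qquad u^k=(\eta^k-\bar\eta^k)/\rho_k,\qquad v_k=\|u^k\|_\infty .$$

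*Step 2.* If $k>1$ and $v_k\le\tau v_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

*Step 3.* Choose $\bar\eta^{k+1}\in\mathcal B$.

Since $u^k=(h(x^k),-\min\{-g(x^k),\bar\mu^k/\rho_k\})$, the number $v_k$ is the usual infeasibility measure. The residual in Step 1 is $r^k=\nabla_xL(x^k,\eta^k)$. We call a run *admissible* if

- **A1.** $\{x^k\}$ converges to a feasible point $x^*$;
- **A2.** $\|r^k\|=O(v_k)$;
- **A3.** $\bar\eta^{k+1}=\eta^k$ for all large $k$.

We call a run *exact* if each $x^k$ minimizes $L_{\rho_k}(\cdot,\bar\eta^k)$ globally and $\bar\eta^{k+1}=\Pi_{\mathcal B}(\eta^k)$. All our lower bounds use exact runs, so they hold under any tolerance rule. When $v_k\to0$ we define

$$R(s)=\rho_{k(s)},\qquad k(s)=\min\{k\mid v_k\le s\},\qquad s>0 .$$

**Remark 1.** Assumption A2 is weaker than the rule $\varepsilon_k=o(v_k)$ of [2]. The rule displayed in [7] is different: it asks that $\varepsilon_{k+1}$ be $o$ of the full KKT residual at iteration $k$. That rule alone does not bound $\{\rho_k\}$ in Algorithm 1. For $f=0$ and $h(x)=x$, take $\varepsilon_k=\lambda^k=\lambda_{\max}\exp(-3^{\lfloor k/2\rfloor})$ and $x^k=(\lambda^k-\lambda^{k-1})/\rho_k$. The rule holds because $\rho_k\le\rho_1\gamma^{k-1}$. But $v_k=0$ exactly for odd $k$, so the test in Step 2 fails at every even $k$.

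We shall use Hoffman's lemma [11]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual, and the constant depends only on the coefficient matrix.

## 3 Convergence of the multipliers and an upper bound on the penalty

For convex problems, the exact method never moves away from a Lagrange multiplier [16]. The next lemma shows that, without convexity, this is eventually true for every multiplier satisfying SOSC, however far it lies from the iterates.

Until Theorem 1, consider an admissible run with $\rho_k\to\infty$, and let $k$ be large. Translate so that $x^*=0$. By A3 the sequence $\{\eta^k\}$ is bounded, so $\|u^k\|=O(1/\rho_k)$. For an inactive constraint, the entries of $\eta^k$ and $u^k$ eventually vanish. We discard such constraints, so that $c(0)=0$. Every accumulation point of $\{\eta^k\}$ lies in $M(0)$. Put $A=\nabla c(0)$ and

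$$y^k=\nabla_xL(0,\eta^k)=r^k-H(\eta^k)x^k+o(\|x^k\|)=O(\|x^k\|+\|u^k\|). \tag{1}$$

Let $S_k$ consist of the equality indices and the inequality indices with $\eta^k_i>0$. By Step 1,

$$c_i(x^k)=u_i^k\ \ (i\in S_k),\qquad c_i(x^k)\le u^k_i\le0\ \ (i\notin S_k). \tag{2}$$

For large $k$ the set $S_k$ recurs infinitely often, so it contains the support of an element of $M(0)$. Hoffman's lemma and (1) then give $\tilde\eta^k\in M(0)$, supported in $S_k$, with

$$\|\eta^k-\tilde\eta^k\|=O(\|x^k\|+\|u^k\|). \tag{3}$$

**Lemma 1.** *Let $Z\subset M(0)$ be a compact set of multipliers satisfying SOSC. There are $a,C>0$ such that, for all large $k$ and all $\eta\in Z$,*

$$(\eta^k-\eta)^tu^k\le-a\|x^k\|^2+C\|u^k\|^2, \tag{4}$$

$$\|\eta^k-\eta\|^2+\tfrac12\|\eta^k-\eta^{k-1}\|^2+2a\rho_k\|x^k\|^2\le\|\eta^{k-1}-\eta\|^2. \tag{5}$$

*Proof.* We omit the index $k$ from $x,u,r,y$. All estimates are uniform in $\eta\in Z$. By (2), Taylor's formula and (1),

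$$(\eta^k-\eta)^tu\le L(x,\eta^k)-L(x,\eta)=\tfrac12(y+r)^tx-\tfrac12x^tH(\eta)x+o(\|x\|^2). \tag{6}$$

We have $y=A(\eta^k-\tilde\eta^k)$, and $(A^tx)_i=u_i+O(\|x\|^2)$ for $i\in S_k$. Hence (3) and A2 give

$$(y+r)^tx=O(\|x\|\|u\|+\|u\|^2)+o(\|x\|^2).$$

The cone $\{d\in\mathcal L\mid (A^td)_i=0,\ i\in S_k\}$ lies in $\mathcal C$, because $\nabla f(0)=-A\tilde\eta^k$. So (2) and Hoffman's lemma give $\operatorname{dist}(x,\mathcal C)=O(\|u\|+\|x\|^2)$. Choose $a>0$ with $d^tH(\eta)d\ge4a\|d\|^2$ for all $d\in\mathcal C$ and $\eta\in Z$. Comparing $x$ with $\Pi_{\mathcal C}(x)$, we get

$$x^tH(\eta)x\ge4a\|x\|^2-O(\|x\|\|u\|+\|x\|^3).$$

Inserting both estimates in (6) and using Young's inequality yields (4).

Now multiply (4) by $2\rho_k$. The left side becomes $\|\eta^k-\eta\|^2+\|\eta^k-\eta^{k-1}\|^2-\|\eta^{k-1}-\eta\|^2$. The last term on the right becomes $(2C/\rho_k)\|\eta^k-\eta^{k-1}\|^2$. Thus (5) holds once $\rho_k\ge4C$. □

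**Theorem 1.** *Consider an admissible run with limit $x^*$, and suppose that some $\eta^*\in M(x^*)$ satisfies SOSC.*

1. *We have $\sum_k\rho_kv_k<\infty$. Consequently $\{\eta^k\}$ converges to some $\eta^\infty\in M(x^*)$, and $\int_0^1R(s)\,ds<\infty$.*
2. *If $\eta^\infty$ satisfies SOSC, then $\{\rho_k\}$ is bounded.*

*Proof.* If $\{\rho_k\}$ is bounded, then $v_k\le\tau v_{k-1}$ for large $k$ and the series converges. Suppose that $\rho_k\to\infty$. Summing (5) with $\eta=\eta^*$ gives $\sum_k\rho_k\|x^k\|^2<\infty$. Hence $y^k=O(\rho_k^{-1/2})$ by (1). Since $\rho_k\le\gamma\rho_{k-1}$,

$$A(\eta^k-\eta^{k-1})=y^k-y^{k-1}=O(\rho_k^{-1/2}).$$

Put $Q_k=\{\eta\in K\mid A\eta=A\eta^k\}$ and $\xi^k=\rho_k(c(x^k)-A^tx^k)$. The vector $A^tx^k$ is orthogonal to $Q_k-\eta^k$, so the formula for $\eta^k$ in Step 1 implies $\eta^k=\Pi_{Q_k}(\eta^{k-1}+\xi^k)$. By nonexpansiveness and Hoffman's lemma,

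$$\rho_kv_k\le\|\eta^k-\eta^{k-1}\|\le\|\xi^k\|+\operatorname{dist}(\eta^{k-1},Q_k)=O\big(\rho_k\|x^k\|^2+\rho_k^{-1/2}\big). \tag{7}$$

Let $\mathcal K=\{k\mid\rho_{k+1}>\rho_{k-1}\}$. On $\mathcal K$ the parameter $\rho_k$ takes each value $\rho_1\gamma^j$ at most twice, so (7) is summable over $\mathcal K$. For $k\notin\mathcal K$ we have $\rho_{k-1}=\rho_k=\rho_{k+1}$, and hence $\rho_kv_k\le\tau\rho_{k-1}v_{k-1}$. It follows that $\sum_k\rho_kv_k<\infty$.

In both cases $\{\eta^k\}$ has finite length by A3. Passing to the limit in Step 1 shows that its limit is in $M(x^*)$. If $k(s)=k\ge2$, then $s<v_{k-1}$. Therefore

$$\int_0^1R(s)\,ds\le\rho_1+\sum_{k\ge2}\rho_kv_{k-1}\le\rho_1+\gamma\sum_{k\geq 1}\rho_kv_k<\infty .$$

For item 2 we argue as in the local theory of [9]. Suppose that $\rho_k\to\infty$. By (3), $\tilde\eta^k\to\eta^\infty$, so these multipliers eventually lie in a compact set $Z$ as in Lemma 1. Inequality (4) with $\eta=\tilde\eta^k$, together with (3), gives $\|x^k\|^2=O(\|x^k\|\|u^k\|+\|u^k\|^2)$. Thus $\|x^k\|=O(v_k)$ and $\|\eta^k-\tilde\eta^k\|=O(v_k)$. Now (5) with $\eta=\tilde\eta^{k-1}$ yields $\rho_kv_k=O(v_{k-1})$. So the test in Step 2 succeeds for all large $k$, a contradiction. □

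In particular, if SOSC is assumed for *all* multipliers, no uniqueness is needed. Under (Q), Theorem 1 gives the opposite of the behavior asked about in [7].

**Corollary 1.** *If (Q) holds and an admissible run converging to $x^*$ has $\rho_k\to\infty$, then its dual sequence converges to a multiplier that is not quasinormal.*

It remains to decide when such runs exist.

## 4 Boundedness of the penalty parameter under (Q)

### 4.1 A curvature condition

**Definition 2.** *A feasible point $x^*$ has* nonnegative abnormal curvature *(NAC) if*

$$d^t\nabla^2(\eta^tc)(x^*)\,d\ge0\qquad\text{for all }\eta\in M_0(x^*)\text{ and }d\in\mathcal L .$$

**Theorem 2.** *Let $x^*$ be a KKT point with NAC at which every quasinormal multiplier satisfies SOSC. Then $\{\rho_k\}$ is bounded in every admissible run converging to $x^*$.*

*Proof.* Let $\eta\in M(x^*)$, and intersect $M(x^*)$ with a closed orthant containing $\eta$. This gives a pointed polyhedron whose recession cone lies in $M_0(x^*)$. At each vertex the gradients indexed by the support are linearly independent, so the vertices are quasinormal. Thus $\eta$ is a convex combination of quasinormal multipliers plus an element of $M_0(x^*)$. By NAC, $\eta$ satisfies SOSC. Now apply Theorem 1. □

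NAC is immediate under the Mangasarian-Fromovitz condition (MFCQ), where $M_0(x^*)=\{0\}$. It is also immediate when $h$ is affine and $g$ is convex. For a third class, let $E$ be the set of active indices $i$, equalities included, with $\nabla c_i(x^*)^td=0$ for all $d\in\mathcal L$. Every $\eta\in M_0(x^*)$ is supported in $E$, since $\eta^t\nabla c(x^*)^td=0$ is a sum of nonpositive terms for $d\in\mathcal L$.

**Proposition 1.** *Suppose that $\mathcal L$ is the tangent cone to the feasible set at $x^*$ (Abadie's condition), and that each $c_i$, $i\in E$, vanishes at all feasible points near $x^*$. Then NAC holds.*

*Proof.* For $\eta\in M_0(x^*)$, the function $\eta^tc$ vanishes at nearby feasible points and has null gradient at $x^*$. By Taylor's formula, its Hessian form vanishes on every tangent direction. □

QN implies Abadie's condition [10], so Proposition 1 covers quasi-normal equality constraints. Both of its hypotheses also hold under the constant rank of the subspace component condition [6].

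The test problem of [7, Section 5] has constraints $x_2e^{x_1}\le0$ and $-x_2\le0$, and a direct computation shows that NAC and (Q) hold at its solution. So no admissible run on that problem converges to the solution with $\rho_k\to\infty$.

### 4.2 The lower bound

We now show that, whenever NAC fails, the integrability in Theorem 1 is optimal. The idea is to prescribe the run first and then build an objective that produces it.

**Theorem 3.** *Let $h,g$ be of class $C^2$, and let $x^*$ be a feasible point at which NAC fails. Fix $\gamma,\tau,\rho_1,\mathcal B$ and a nonincreasing integrable function $\Phi:(0,1]\to(0,\infty)$. There are a $C^2$ objective $f$ and $\bar\eta^1\in\mathcal B$ such that*

1. *$x^*$ is a global minimizer of (P) and (Q) holds;*
2. *the exact run from $\bar\eta^1$ exists, is unique, is admissible and converges to $x^*$;*
3. *in this run $\rho_k\to\infty$, and $R(s)\ge\Phi(s)$ for all small $s>0$.*

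*Proof.* **Part 1: a curve.** Take $\hat\eta\in M_0(x^*)$ and $d\in\mathcal L$ with $d^t\nabla^2(\hat\eta^tc)(x^*)d<0$. By Farkas' lemma, each inequality index in $E$ belongs to the support of some element of $M_0(x^*)$. After small perturbations we may therefore assume that

- $\hat\eta_i>0$ for all inequality indices $i\in E$;
- $\nabla c_i(x^*)^td<0$ for all active indices $i\notin E$.

We scale $\hat\eta$ so that $2\hat\eta\in\mathcal B$.

Let $\tilde c$ be $c$ with the entries outside $E$ replaced by zero. Put $\tilde A=\nabla\tilde c(x^*)$ and $N=\ker\tilde A$. The map $x\mapsto\tilde A\tilde c(x)$, with values in the range of $\tilde A$, has surjective derivative at $x^*$. Its zero set is thus locally a $C^2$ manifold, whose tangent space $\ker\tilde A^t$ contains $d$. Choose a $C^2$ curve in this manifold through $x^*$ with velocity $d$. Then choose local $C^2$ coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$, centered at $x^*$, in which the curve is $t\mapsto(t,0)$.

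Put $q(t)=\tilde c(t,0)$ and $D(t,z)=\tilde c(t,z)-q(t)$. Then $q(t)\in N$, $q(0)=q'(0)=0$ and $\hat\eta^tq''(0)<0$. Rescale $t$ so that $\|q''(0)\|=1$. For small $T>0$, the constraints outside $E$ are negative at $(t,0)$ for $0<t\le T$, and

$$\frac12\le\frac{q(s)^tq'(t)}{\|q(s)\|\,t}\le\frac32\qquad(0<s\le T,\ 0<|t|\le2T). \tag{8}$$

The map $\Pi_N\tilde c$ has null derivative at the origin. So on $U=\{|t|\le T,\ \|z\|\le T\}$ we have

$$|e^tD(t,z)|\le C_0\|e\|\,(|t|+\|z\|)\,\|z\|\qquad(e\in N) \tag{9}$$

for some constant $C_0$.

**Part 2: the numbers $v_k$ and $\rho_k$.** Define

$$\Psi(s)=s^{-1/2}+2\int_0^1t\,\Phi(st)\,dt .$$

This function is nonincreasing, integrable, unbounded and at least $\Phi$. Moreover, $s^2\Psi(s)$ is nondecreasing. Fix $\theta\in(\tau,1)$ with $\gamma\theta^2>1$. Take a small $v_1>0$ and $\rho_2=\gamma\rho_1$. For $k\ge2$, put $b_k=\rho_k/\Psi(v_{k-1})$ and

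$$(v_k,\rho_{k+1})=\begin{cases}(\theta v_{k-1},\ \gamma\rho_k)&\text{if }b_k<\tau^{-4},\\ (\tau v_{k-1},\ \rho_k)&\text{otherwise.}\end{cases}$$

This agrees with Step 2. The ratio $b_{k+1}/b_k$ lies in $[\gamma\theta^2,\gamma]$ in the first case and in $[\tau^2,1]$ in the second. For small $v_1$ we have $b_2<\tau^{-4}$. Hence $b_k\le\gamma\tau^{-4}$ for all $k$, and $b_k\ge\tau^{-2}$ for large $k$. Since $\tau v_{k-1}\le v_k\le\theta v_{k-1}$, we obtain

$$\rho_k\ge\Psi(v_k)\ \text{ for large }k,\qquad \sum_{k\ge1}\rho_kv_k\le\rho_1v_1+\frac{\gamma\tau^{-4}}{1-\theta}\int_0^{v_1}\Psi(s)\,ds. \tag{10}$$

The last bound tends to zero with $v_1$.

**Part 3: the run.** Let $t_k$ be the least positive solution of $\|q(t)\|_\infty=v_k$, and put $t_0=2t_1$. We have $\|q(t)\|_\infty\sim\frac12\|q''(0)\|_\infty t^2$. So, for small $v_1$, these numbers exist, $t_0\le T/2$ and $\sup_kt_k/t_{k-1}<1$. Define

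$$x^k=(t_k,0),\quad\Delta^k=\rho_kq(t_k)\quad(k\ge1),\qquad e^k=-\sum_{l>k}\Delta^l,\quad\eta^k=\hat\eta+e^k\quad(k\ge0).$$

By (10), we may take $v_1$ so small that $\sum_k\|\Delta^k\|\le1$ and every $\eta^k$ lies in $\mathcal B$. Outside $E$, the entries of $\eta^k$ are zero and those of $c(x^k)$ are negative. Therefore

$$\eta^k=\Pi_K(\eta^{k-1}+\rho_kc(x^k)),\qquad\|\eta^k-\eta^{k-1}\|_\infty=\rho_kv_k. \tag{11}$$

We take $\bar\eta^1=\eta^0$. It remains to make $x^k$ the solution of the $k$-th subproblem.

**Part 4: the local model.** Let $\sigma$ be a smooth function equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. Set

$$\sigma_l(t)=\sigma\Big(\frac{t-t_l}{t_{l-1}-t_l}\Big),\qquad e(t)=-\sum_{l\ge1}\sigma_l(t)\Delta^l,\qquad\ell(t)=\sum_{l\ge1}\sigma_l(t)\|\Delta^l\|,$$

and $\ell_k=\ell(t_k)$. Both $e$ and $\ell$ vanish for $t\le0$. Also $e(t)\in N$, $e(t_k)=e^k$ and $\|e^k-e(t)\|\le|\ell(t)-\ell_k|\le1$. Because $\sup_k t_k/t_{k-1}<1$, the function $t\ell'(t)$ is bounded on $(0,\infty)$, and

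$$\|e(t)\|+t\|e'(t)\|+t^2\|e''(t)\|\to0\qquad(t\downarrow0). \tag{12}$$

Put $\phi_0(t)=-\int_0^te(s)^tq'(s)\,ds$ for $t\ge0$, and $\phi_0(t)=\phi_0(-2t)$ for $t<0$. Let $\chi(t,z)=\sigma(2-\|z\|^2/t^2)$ for $t>0$, and $\chi=0$ otherwise. For a large constant $B$, define on $U$

$$\phi(t,z)=\phi_0(t)-\chi(t,z)\,e(t)^tD(t,z)+B\|z\|^2 .$$

By (12), $\phi_0$ is $C^2$ and vanishes at $0$ together with its first two derivatives. The same is true of the middle term. Indeed, that term is $C^2$ off the origin and is supported in the cone $\|z\|\le\sqrt2\,t$. On this cone, the derivatives of order $i\le2$ of $\chi$, $e$ and $\Pi_ND$ are $O(t^{-i})$, $o(t^{-i})$ and $O(t^{2-i})$, respectively. So those of the product are $o(t^{2-i})$.

**Part 5: $x^k$ is the unique minimizer of $F_k=\phi+(e^k)^tc$ on $U$.** Let $G_k(t)=F_k(t,0)-F_k(t_k,0)$, which is defined for $-T\le t\le 2T$. For $0\le t\le2T$,

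$$G_k'(t)=\sum_l\big(\sigma_l(t)-\sigma_l(t_k)\big)(\Delta^l)^tq'(t).$$

Each coefficient is zero or has the sign of $t-t_k$. So (8) gives

$$G_k(t)\ge\frac12\int_{t_k}^t(\ell(s)-\ell_k)\,s\,ds,$$

which is positive for $t\ne t_k$. On the other hand,

$$(\ell(t)-\ell_k)^2t^2=2\int_{t_k}^t(\ell(s)-\ell_k)\,s\,\big[s\ell'(s)+\ell(s)-\ell_k\big]\,ds,$$

and the bracket is bounded uniformly in $k$ and $s$. Hence there is $a\in(0,1/4]$, independent of $k$, with

$$G_k(t)\ge a\,(\ell(t)-\ell_k)^2t^2. \tag{13}$$

For $-T\le t<0$, integrating (8) gives $(\Delta^l)^tq(-2t)\ge\|\Delta^l\|t^2$ and $(\Delta^l)^tq(t)\le\frac34\|\Delta^l\|t^2$. Thus

$$G_k(t)=G_k(-2t)+\sum_{l>k}(\Delta^l)^t\big(q(-2t)-q(t)\big)\ge\tfrac14\ell_kt^2>0,$$

and (13) holds here too, because $\ell_k\le1$. Finally,

$$F_k(t,z)-F_k(x^k)=G_k(t)+(e^k-e(t))^tD+(1-\chi)\,e(t)^tD+B\|z\|^2 .$$

By (9), the second term on the right is at most $C_0|\ell(t)-\ell_k|\,|t|\,\|z\|+C_0\|z\|^2$ in absolute value. The third vanishes unless $0<t\le\|z\|$, so it is at most $2C_0\|z\|^2$ in absolute value. By (13) and Young's inequality,

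$$F_k(t,z)-F_k(x^k)\ge\tfrac12G_k(t)+\Big(B-3C_0-\frac{C_0^2}{2a}\Big)\|z\|^2 .$$

This proves the claim for large $B$. In particular, $F_k(x^k)<F_k(x^*)=0$.

**Part 6: the objective.** Let $\zeta:\mathbb R^n\to[0,1]$ be a smooth function supported in the interior of $U$ and equal to $1$ near $x^*$ and at every $x^k$. Define

$$f=\zeta\phi+(1-\zeta)(1+\|c\|^2)-\hat\eta^tc .$$

Then $L(\cdot,\eta^k)=\zeta F_k+(1-\zeta)\big[1+\|c\|^2+(e^k)^tc\big]$, and the bracket is positive because $\|e^k\|\le1$. By Part 5, $x^k$ is the unique global minimizer of $L(\cdot,\eta^k)$.

The function $w\mapsto\frac1{2\rho_k}\|\Pi_K(\eta^{k-1}+\rho_kw)\|^2$ is convex, and by (11) its gradient at $c(x^k)$ is $\eta^k$. Hence

$$L_{\rho_k}(x,\eta^{k-1})-L_{\rho_k}(x^k,\eta^{k-1})\ge L(x,\eta^k)-L(x^k,\eta^k)>0\qquad(x\neq x^k).$$

This proves item 2. Item 3 follows from (10), since $R(s)\ge\Psi(v_{k(s)})\ge\Psi(s)$ for small $s$.

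Letting $k\to\infty$ gives $L(\cdot,\hat\eta)\ge0=f(x^*)$, so $x^*$ is a global minimizer of (P). We have $\nabla f(x^*)=0$. In the coordinates $(t,z)$, the second derivative of $f$ in $t$ at the origin is $-\hat\eta^tq''(0)>0$. So the Hessian of $f$ at $x^*$ is positive definite for large $B$. The null multiplier thus satisfies SOSC. No other multiplier is quasinormal, because condition (b) of Definition 1 cannot hold. □

If $x^*$ satisfies QN, condition (a) alone already excludes the nonzero multipliers in this construction, since $M(x^*)=M_0(x^*)$. Theorems 2 and 3 give the following characterization.

**Corollary 2.** *Fix $C^2$ constraints, a feasible point $x^*$ and the parameters $\gamma,\tau,\rho_1,\mathcal B$. Then NAC holds at $x^*$ if, and only if, $\{\rho_k\}$ is bounded for every $C^2$ objective satisfying (Q) and every admissible run converging to $x^*$.*

## 5 Polynomial problems

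The objective in Theorem 3 is only $C^2$. We show next that polynomial data do not lower the worst-case exponent.

### 5.1 A quadratic problem

Let $a_i=(\cos(i\pi/3),\sin(i\pi/3))$ and $0<\kappa\le1$. For $(x,y)\in\mathbb R^2\times\mathbb R$, consider

$$\min\ \|x\|^2+y\quad\text{subject to}\quad g_i=y-(a_i^tx)^2\le0\ \ (i=1,2,3),\qquad g_4=-\kappa y\le0. \tag{14}$$

The unique solution is the origin, and

$$M(0)=\{\mu\ge0\mid\kappa\mu_4=1+\mu_1+\mu_2+\mu_3\}.$$

The fourth constraint is never violated together with another one. Hence QN holds, and $\mu^*=(0,0,0,1/\kappa)$ is the only quasinormal multiplier. Since $L(x,y,\mu^*)=\|x\|^2$ and $\mathcal C=\{y=0\}$, hypothesis (Q) holds.

The multiplier $\hat\mu=(\frac23,\frac23,\frac23,\frac3\kappa)$ satisfies $f=-\hat\mu^tg$. So, up to a term independent of $(x,y)$,

$$\rho L_\rho(x,y,\nu)=\Theta(\nu+\rho g(x,y)),\qquad\Theta(\xi)=\tfrac12\|\xi_+-\hat\mu\|^2+\hat\mu^t(-\xi)_+ . \tag{15}$$

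We have $\Theta(\xi)=\frac12\|\xi-\hat\mu\|^2$ if $\xi>0$, and $\Theta(\xi)\ge2/9$ otherwise.

Decompose $\mathbb R^4$ orthogonally into the plane $W=\{w\mid w_1+w_2+w_3=w_4=0\}$ and the lines spanned by

$$b=(1,1,1,-\kappa),\qquad e=(\kappa,\kappa,\kappa,3)/\sqrt{3\kappa^2+9}.$$

Define $\alpha\in(0,\pi/4)$ and $\theta$ by

$$\tan^2\alpha=\frac{2\kappa^2}{\kappa^2+3},\qquad\theta=\cos2\alpha=\frac{3-\kappa^2}{3+3\kappa^2}.$$

For $\nu\in\mathbb R^4$, write $\nu-\hat\mu\in te+w+\mathbb Rb$ with $w\in W$, and put

$$\delta(\nu)=t\cos\alpha-\|w\|\sin\alpha,\qquad\mathcal U=\{\nu\mid0<\delta(\nu)<2/3\}.$$

The set $\mathcal U$ is open and contains $\hat\mu+e/2$.

**Lemma 2.** *Let $\rho>0$ and $\nu\in\mathbb R^4$. On $\nu+\rho g(\mathbb R^3)$ we have $\Theta\ge\frac12\min\{\delta(\nu)_+,2/3\}^2$. If $\nu\in\mathcal U$, this bound is attained exactly at the points*

$$\xi=\hat\mu+\delta(\nu)(\cos\alpha\;e-\sin\alpha\;\omega),\qquad\omega\in W,\quad\|\omega\|=1,\quad w=\|w\|\omega. \tag{16}$$

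*These points satisfy $\xi>0$ and $\delta(\xi)=\theta\,\delta(\nu)$.*

*Proof.* For $x=r(\cos\varphi,\sin\varphi)$ we have $(a_i^tx)^2=\frac{r^2}2\big(1+\cos(2\varphi-2i\pi/3)\big)$. Consider the vector with these three entries and fourth entry zero. Its $W$-component has length $\frac{r^2}2\sqrt{3/2}$ and takes every direction as $\varphi$ varies. Its $e$-component is $\tan\alpha$ times this length. Therefore, for every $\rho>0$,

$$\rho g(\mathbb R^3)=\mathbb Rb-\{s(\sin\alpha\;e+\cos\alpha\;\omega)\mid s\ge0,\ \omega\in W,\ \|\omega\|=1\}.$$

Let $\xi\in\nu+\rho g(\mathbb R^3)$ correspond to $(s,\omega)$. The component of $\xi-\hat\mu$ along the unit vector $\cos\alpha\,e-\sin\alpha\,\omega$ is

$$t\cos\alpha-w^t\omega\sin\alpha\ge\delta(\nu).$$

Thus $\|\xi-\hat\mu\|\ge\delta(\nu)_+$, which gives the bound. For $\nu\in\mathcal U$, equality forces (16). Conversely, (16) is reached with $s=t\sin\alpha+\|w\|\cos\alpha>0$, and it is positive because $\|\xi-\hat\mu\|<2/3$. Finally, $\delta(\xi)=\delta(\nu)(\cos^2\alpha-\sin^2\alpha)$. □

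Geometrically, after the first step the method projects onto the most violated supporting half-space of a narrow circular cone with apex $\hat\mu$. This is the relaxation method for linear inequalities [1], and it zigzags toward the apex.

**Theorem 4.** *Let $\kappa$ be so small that $\theta>\tau$, and let $\mu_{\max}\ge3/\kappa+1$. Exact runs on (14) exist from every $\bar\mu^1\in\mathcal U\cap\mathcal B$. Each of them is admissible, converges to the origin, and satisfies*

$$\mu^k=\hat\mu+\delta(\bar\mu^1)\,\theta^{k-1}\big(\cos\alpha\;e+(-1)^k\sin\alpha\;\omega\big) \tag{17}$$

*for a unit vector $\omega\in W$. The limit $\hat\mu$ is not quasinormal, $\rho_k\to\infty$, and*

$$R(s)\ge Cs^{-\beta}\quad(0<s\le1),\qquad\beta=\frac{\ln\gamma}{\ln(\gamma/\theta^3)}. \tag{18}$$

*The exponent $\beta$ tends to $1$ as $\kappa\to0$.*

*Proof.* Existence and (17) follow by induction from (15) and Lemma 2. All $\mu^k$ are positive and lie in $\mathcal B$. Also $g(x^k,y^k)=(\mu^k-\mu^{k-1})/\rho_k\to0$, which forces $(x^k,y^k)\to0$. So the run is admissible.

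By (17), $\rho_{k+2}v_{k+2}=\theta^2\rho_kv_k>0$ for $k\ge2$. If $\rho_{k+3}=\rho_k$, the tests at iterations $k+1$ and $k+2$ succeed, and so $\theta^2v_k=v_{k+2}\le\tau^2v_k$. This is impossible. Hence $\rho_{k+3}\ge\gamma\rho_k$, and $\rho_k\ge C\gamma^{k/3}$. Since also $v_1>0$,

$$\rho_kv_k\ge C\theta^k\ge C\rho_k^{\,1-1/\beta}\qquad\text{for all }k .$$

This means $\rho_k\ge Cv_k^{-\beta}$, which gives (18). □

For $\tau=1/2$, $\gamma=10$ and $\kappa=1/10$, we get $\theta=299/303$ and $\beta>0.98$.

**Remark 2.** Formula (17) holds for *any* positive sequence $\{\rho_k\}$. So no penalty rule accelerates the multipliers in this example, whereas near a multiplier satisfying SOSC the choice $\rho_k\to\infty$ gives superlinear convergence [9]. A constant parameter would give linear convergence at rate $\theta$. Step 2 keeps asking for a rate that larger parameters cannot provide.

### 5.2 Starting from the null multiplier

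The usual initialization is $\bar\mu^1=0$. One more variable suffices to send the first dual iterate into $\mathcal U$. Put

$$\hat s=\hat\mu^te,\qquad B_0=\frac{\hat s+1/2}{4\rho_1},\qquad \psi(z)=B_0z^2(z-1).$$

With $g$ as in (14), consider

$$\min\ \|x\|^2+y+Bz^2(z-2)^2-\hat s\,\psi(z)\quad\text{subject to}\quad\tilde g=g(x,y)+\psi(z)\,e\le0. \tag{19}$$

**Theorem 5.** *Let $\kappa$ and $\mu_{\max}$ be as in Theorem 4, and let $B\ge B_0$ be large enough. The origin is a global minimizer of (19) and satisfies QN and (Q). Exact runs from $\bar\mu^1=0$ exist. Each of them is admissible, converges to the origin, has $\mu^k\to\hat\mu$ and $\rho_k\to\infty$, and satisfies (18).*

*Proof.* The objective equals $Bz^2(z-2)^2-\hat\mu^t\tilde g$, which is nonnegative on the feasible set. The multiplier sets at the origin are those of (14), and $\tilde g\le g$ for $z\le1$. So QN holds and $\mu^*$ is the only quasinormal multiplier. It satisfies SOSC, because the quadratic part of its Lagrangian is

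$$\|x\|^2+\big(4B+B_0(\hat\mu-\mu^*)^te\big)z^2,\qquad(\hat\mu-\mu^*)^te>0 .$$

As in (15), the subproblem with multiplier $\nu$ amounts to minimizing

$$\rho Bz^2(z-2)^2+\Theta\big(\nu+\rho\psi(z)e+\rho g(x,y)\big). \tag{20}$$

This function is coercive, so minimizers exist.

In the first subproblem $\nu=0$. Note that $\delta(se)=(s-\hat s)\cos\alpha$. By Lemma 2, the minimum of (20) with $z=2$ is at most $1/8$. If $z\le1$, then $\tilde g$ has a nonpositive entry, and (20) is at least $2/9$. Thus $z^1>1$ and $\rho_1B(z^1-2)^2\le1/8$. For large $B$ it follows that $\rho_1\psi(z^1)e\in\mathcal U$. By Lemma 2, $\mu^1$ has the form (16) and lies in $\mathcal U\cap\mathcal B$.

Now let $\nu\in\mathcal U$, $\delta=\delta(\nu)$ and $s=\rho\psi(z)$, so that $\delta(\nu+se)=\delta+s\cos\alpha$. The minimum of (20) with $z=0$ is $\delta^2/2$. Every other $z$ gives a larger value:

- If $z>1$, then $s>0$, and Lemma 2 gives $\Theta>\delta^2/2$.
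- If $z\le1$ and $z\ne0$, Lemma 2 gives $\Theta\ge\frac12(\delta-|s|)_+^2\ge\delta^2/2-|s|$, while $\rho Bz^2(z-2)^2>\rho B_0z^2(1-z)=|s|$.

So $z^k=0$ for $k\ge2$, and the remaining iterations are those of (14). The proof of Theorem 4 now applies. □

## 6 Conclusions

For $C^2$ data and admissible runs, uniqueness of the quasinormal multiplier can replace uniqueness of the Lagrange multiplier exactly on the constraint systems with nonnegative abnormal curvature. On every other system, SOSC at the quasinormal multiplier still makes the dual sequence converge and $R(s)$ integrable, and no better growth bound is valid. Under (Q), a diverging penalty parameter always comes with a limit that is not quasinormal.

Two questions remain. Our polynomial examples reach every exponent below $1$ through a family of problems, and we do not know whether a single analytic problem can exceed all of them. Also, Theorem 3 chooses the initial multiplier. Theorem 5 shows that the null initialization does not remove the difficulty, but we have not characterized the constraint systems on which it does.
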